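# THE NUMBER OF INPUTS IN A CONVEX MODEL OF A NONCONVEX PROGRAM

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask how many inputs are needed to write a nonconvex program exactly as a convex model, with every feasible point obtained at an input where Slater's condition holds. Suppose that the program has $C^{1,1}$ data and a compact feasible set, satisfies the Mangasarian–Fromovitz condition, and can be convexified locally by a quadratic of rank $k$. Then $\lceil k/2\rceil$ inputs suffice for a Lipschitz model, $\lfloor k/2\rfloor+1$ for a bi-convex $C^1$ model, and $k$ for a bi-convex $C^{1,1}$ model. If the objective is strongly concave on a feasible $k$-dimensional disc, none of these numbers can be lowered, however many auxiliary variables and constraints are used. The three numbers are thereby determined for a generic $C^2$ objective under convex constraints.

## 1. Introduction

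Input optimisation (see [15], [16]) studies *convex models*

$$
\operatorname{Min}_{(x)} f^0(x,\theta)\quad\text{s.t.}\quad f^i(x,\theta)\le 0,\ \ i\in\mathscr P,\qquad \theta\in I. \tag{$P,\theta$}
$$

The finitely many functions $f^i:R^n\times R^p\to R$ are continuous, and convex in $x$. If they are also convex in the *input* $\theta$, the model is *bi-convex*. We take $I=[0,1]^p$, $p\ge1$, and write $F(\theta)$ for the feasible set and $\tilde f(\theta)$ for the optimal value.

Van Rooyen, Sears and Zlobec [11] obtained optimality conditions for such models under new constraint qualifications. They proposed to apply them to a nonconvex program

$$
\operatorname{Min}\ \varphi^0(z)\quad\text{s.t.}\quad \varphi^i(z)\le0,\ \ i=1,\dots,m,\qquad z\in R^N, \tag{$P$}
$$

by splitting $z$ into $(x,\theta)$. The input then carries all the nonconvexity. The reach of the method therefore depends on how few inputs a program needs, and on how this number changes when a constraint qualification is imposed on the model.

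Liu and Floudas [7] showed that a smooth program on a compact convex set becomes a convex model with $N$ inputs once its variables are duplicated; see also [17]. When the nonconvexity is confined to $k$ fixed directions, $k$ parameters suffice, as in the theory of low-rank problems [6]. Space-filling curves reduce a program to a search in one variable, but with a function that is only Hölder continuous [12]. For a quadratic objective with $k$ negative eigenvalues, an *approximation* of accuracy $\varepsilon$ can be obtained from $O(\varepsilon^{-k/2})$ convex programs [13]. Limits on *exact* reformulation have been studied for conic lifts [4] and for integer parameters [8]. We know of no corresponding result for continuous inputs.

One might expect each direction of negative curvature to require its own input. We show that the true relation between the number $p$ of inputs, the number $k$ of nonconvex directions and the smoothness $s\in(0,2]$ of the model is

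$$
2p=sk .
$$

More precisely, consider a $C^{1,1}$ program with a compact feasible set, which satisfies the Mangasarian–Fromovitz condition and is locally convexifiable by a quadratic of rank $k$. The last assumption always holds with $k=N$. Whenever $2p>sk$, we construct an exact model of smoothness $s$ in which every feasible point is obtained at a Slater input (in Sections 3 and 4). For $s>1$ the model is bi-convex, and the input enters only through products with auxiliary variables. The same device turns every convex model whose data have Hölder continuous gradients in $\theta$ into a bi-convex model with the same inputs.

Conversely, if the objective is strongly concave on a feasible $k$-dimensional disc, then every such model has $2p\ge sk$ (in Section 5). In particular, the $N$ inputs of Liu and Floudas are optimal in the worst case for $C^{1,1}$ models with Lagrange multipliers, while about half as many suffice for bi-convex $C^1$ models. The lower bound fails if Slater's condition is replaced by a modified input constraint qualification of [11]: one input can then do the work of $N$, even with $C^\infty$ data (in Section 6).

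These are representation theorems, and we do not claim a faster algorithm. The models preserve global solutions and strict local solutions, but may have additional locally optimal inputs. We decide the borderline case $2p=sk$ only for $s=1$ and $s=2$.

## 2. Preliminaries

We denote the feasible set of $(P)$ by $Z$. Norms are Euclidean, and $C,c$ are positive constants that may change from line to line.

**2.1 DEFINITION.** The convex model $(P,\theta)$ *represents* $(P)$ if there is an affine map $\pi:R^n\times R^p\to R^N$ with the following properties.

(i) If $\theta\in I$ and $x\in F(\theta)$, then $\pi(x,\theta)\in Z$ and $\varphi^0(\pi(x,\theta))\le f^0(x,\theta)$.

(ii) For every $z\in Z$ there are $\theta\in I$ and $x\in F(\theta)$ with $\pi(x,\theta)=z$ and $f^0(x,\theta)=\varphi^0(z)$.

In (ii) we say that $\theta$ *realises* $z$. The representation is *regular* if every $z\in Z$ is realised by an input satisfying Slater's condition, that is, $f^i(\hat x,\theta)<0$, $i\in\mathscr P$, for some $\hat x$.

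A splitting $z=(x,\theta)$ is the case where $\pi$ is the identity. In general no limit is placed on $n$ or on the number of constraints. The Slater inputs form a relatively open set on which $F$ is lower semicontinuous, hence a *region of stability* in the sense of [11].

A representation plainly preserves the global minimum. Strict local solutions also carry over, so necessary conditions for optimal inputs apply to them.

**2.2 LEMMA.** *Let $(P,\theta)$ represent $(P)$ and have uniformly bounded feasible sets. If $\theta^*$ realises a strict local solution $z^*$ of $(P)$, then $\tilde f(\theta)\ge\tilde f(\theta^*)$ for all $\theta\in I$ near $\theta^*$.*

PROOF. Let $x^*$ be as in (ii). If the claim fails, there are $\theta^\nu\to\theta^*$ and $x^\nu\in F(\theta^\nu)$ with $f^0(x^\nu,\theta^\nu)<\varphi^0(z^*)$. We may assume that $x^\nu\to x'\in F(\theta^*)$. The map $\pi(\cdot,\theta^*)$ takes $[x^*,x']$ to a feasible segment starting at $z^*$, on which $\varphi^0\le\varphi^0(z^*)$. Hence $\pi(x',\theta^*)=z^*$. The feasible points $\pi(x^\nu,\theta^\nu)$ thus tend to $z^*$ and have smaller objective values, a contradiction. ∎

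**2.3 DEFINITION.** A model has *smoothness* $s\in(0,1]$ if its functions are locally Hölder continuous in $(x,\theta)$ with exponent $s$. It has smoothness $s\in(1,2]$ if their gradients are locally Hölder continuous with exponent $s-1$.

Thus smoothness 1 means locally Lipschitz, and smoothness 2 means $C^{1,1}$.

**2.4 DEFINITION.** The program $(P)$ is *admissible* if $\varphi^0,\dots,\varphi^m$ have locally Lipschitz gradients, $Z$ is nonempty and compact, and the Mangasarian–Fromovitz condition holds: for each $z\in Z$ there is a vector $d$ with $\nabla\varphi^i(z)\cdot d<0$ for all active constraints.

It has *local rank at most* $k$, $1\le k\le N$, if for each point of $Z$ there is a linear map $P:R^N\to R^k$ such that all the functions $\varphi^i(z)+|Pz|^2$, $i=0,\dots,m$, are convex near that point.

Every admissible program has local rank at most $N$. Take a smooth, compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ near $Z$. Replacing each $\varphi^i$ by $\chi\varphi^i+1-\chi$ changes neither $Z$ nor the data near $Z$. In the constructions we therefore assume that all the gradients have a global Lipschitz constant $M$.

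**2.5 LEMMA.** *Let $(P)$ be admissible, of local rank at most $k$. There are closed balls $K_1,\dots,K_{l_0}$ covering $Z$, and affine maps $P_l:R^N\to R^k$ with $P_l(K_l)\subset[0,1]^k$, such that*

$$
\varphi^i(z)+|P_lz-a|^2+M\operatorname{dist}(z,K_l)^2
$$

*is convex on $R^N$ for all $i$, $l$ and $a\in R^k$.*

PROOF. Given $w\in Z$, take $P$ from Definition 2.4 and add a constant so that $Pw$ is the centre of $[0,1]^k$. Choose $r$ so small that the functions $\varphi^i+|P\cdot|^2$ are convex for $|z-w|<3r$, and the ball $K=\{|z-w|\le r\}$ is mapped into $[0,1]^k$.

The displayed function is then convex for $|z-w|<3r$. For $|z-w|>2r$, the Hessian of $\operatorname{dist}(z,K)^2=(|z-w|-r)^2$ is at least the identity, so the function is locally convex there too. It is therefore convex on $R^N$. Finitely many of these balls cover $Z$. ∎

## 3. Models with Hölder or Lipschitz data

Fix the balls and maps of Lemma 2.5. The input will be used to name a ball and a point $a$.

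**3.1 DEFINITION.** A *code* consists of a set $E\subset I$ and maps $l:I\to\{1,\dots,l_0\}$ and $\gamma:I\to[0,1]^k$, such that $(l,\gamma)$ maps $E$ onto $\{1,\dots,l_0\}\times[0,1]^k$.

Given a code, put

$$
\Delta(\tau,\theta)=|l(\tau)-l(\theta)|+|\gamma(\tau)-\gamma(\theta)|^2,
$$

$$
q_\tau(z)=|P_{l(\tau)}z-\gamma(\tau)|^2+M\operatorname{dist}(z,K_{l(\tau)})^2,
$$

$$
\Gamma=\{(w,\theta):\ \theta\in E,\ w\in Z\cap K_{l(\theta)},\ P_{l(\theta)}w=\gamma(\theta)\}.
$$

Each $\varphi^i+q_\tau$ is a convex majorant of $\varphi^i$, and each $w\in Z$ occurs in some pair of $\Gamma$.

Let $(w,\theta)\in\Gamma$. If $l(\tau)=l(\theta)$, then $q_\tau(w)=\Delta(\tau,\theta)$. Otherwise $\Delta(\tau,\theta)\ge1$, while $q_\tau(w)$ is bounded. The functions $\sqrt{q_\tau}$ have a common Lipschitz constant, so

$$
q_\tau(z)\le C_1\big(\Delta(\tau,\theta)+|z-w|^2\big),\qquad z\in R^N,\ \tau\in I,\ (w,\theta)\in\Gamma. \tag{3.1}
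$$

Both constructions will be verified by the following criterion. The auxiliary variable $y$ may be absent.

**3.2 LEMMA.** *Consider a convex model in the variables $x=(z,y)$, with functions $f^0,\dots,f^m$. Suppose that there are points $y_\theta$, $\theta\in E$, such that for all $i$, $z$ and $y$,*

$$
f^i(z,y,\theta)\ge\varphi^i(z),\qquad\theta\in I, \tag{3.2}
$$

$$
f^i(z,y_\theta,\theta)\le\varphi^i(z)+C_1|z-w|^2,\qquad (w,\theta)\in\Gamma. \tag{3.3}
$$

*Then the model is a regular representation of $(P)$, with $\pi(z,y,\theta)=z$.*

PROOF. Property (i) follows from (3.2), and property (ii) follows on taking $z=w$ in (3.3). If $d$ is a Mangasarian–Fromovitz direction at $w$, then (3.3) shows that $(w+td,y_\theta)$ is a Slater point for small $t>0$. ∎

Next we construct codes. For an integer $B\ge4$, fix one expansion in base $B$ of each number in $[0,1]$. The $j$th digits of the coordinates of $\tau\in I$ form a *digit vector* $\tau^{(j)}$. Call a digit vector *inner* if its entries lie in $\{1,\dots,B-2\}$, and let $E_B$ be the set of inputs all of whose digit vectors are inner. For $\tau\ne\theta$, let $j(\tau,\theta)$ be the first index at which their digit vectors differ.

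If $\theta\in E_B$, and the coordinates $\tau_r,\theta_r$ first differ in digit $j$, then

$$
|\tau_r-\theta_r|\ge B^{-j-1}. \tag{3.4}
$$

Indeed, the digits of $\theta_r$ after the $j$th contribute between $B^{-j}/(B-1)$ and $B^{-j}(B-2)/(B-1)$.

**3.3 LEMMA.** (i) *Let $0<s\le2$ and $2p>sk$. For every $B$ above a bound depending only on $s$ and $p/k$, there is a code with $E=E_B$ and*

$$
\Delta(\tau,\theta)\le C(10B)^{-s\,j(\tau,\theta)},\qquad \tau\ne\theta .
$$

(ii) *If $2p>sk$, or if $s\in\{1,2\}$ and $2p\ge sk$, there is a code with*

$$
\Delta(\tau,\theta)\le C_2|\tau-\theta|^s,\qquad\tau\in I,\ \theta\in E.
$$

PROOF. (i) Put $A=\lceil(10B)^{s/2}\rceil$. Since $s/2<p/k$, we have $A^k\le(B-2)^p$ for large $B$. Hence there is a map $\delta$ from digit vectors to $\{0,\dots,A-1\}^k$ that is already onto when restricted to the inner ones.

Choose $j_0$ with $(B-2)^{pj_0}\ge l_0$. Let $l(\tau)$ depend on the first $j_0$ digit vectors, in such a way that it takes every value on $E_B$, and set

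$$
\gamma(\tau)=\sum_{i\ge1}A^{-i}\delta(\tau^{(j_0+i)}).
$$

This is a code, and $\Delta(\tau,\theta)\le CA^{-2j(\tau,\theta)}$.

(ii) The case $2p>sk$ follows from (i) and (3.4). For the other case, cut $I$ into $l_0$ slabs and let $l(\tau)$ be the number of the slab containing $\tau$. Let $E$ consist of one closed cube in the interior of each slab. On a slab, project onto its cube and then rescale that cube to $[0,1]^p$.

If $s=2$, let $\gamma$ consist of the first $k$ coordinates of the result. If $s=1$, first apply Hilbert's curve to each coordinate, and then keep $k$ of the $2p$ coordinates obtained. Hilbert's curve maps $[0,1]$ onto $[0,1]^2$ and is Hölder continuous with exponent $1/2$ (see [12]). This proves the estimate when $l(\tau)=l(\theta)$. When $l(\tau)\ne l(\theta)$ and $\theta\in E$, the distance $|\tau-\theta|$ is bounded away from zero. ∎

**3.4 THEOREM.** *Let $(P)$ be admissible, of local rank at most $k$. Suppose that $0<s\le1$ and $2p>sk$, or that $s=1$ and $2p\ge k$. Then $(P)$ has a regular representation of smoothness $s$ with $p$ inputs, $m$ constraints and no auxiliary variables.*

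PROOF. Take the code of Lemma 3.3(ii). Following McShane's extension formula [9], define

$$
f^i(z,\theta)=\sup_{\tau\in I}\big\{\varphi^i(z)+q_\tau(z)-C_1C_2|\tau-\theta|^s\big\}.
$$

The functions in braces are convex and locally Lipschitz in $z$, and Hölder continuous with exponent $s$ in $\theta$, uniformly in $\tau$. The supremum inherits these properties. The choice $\tau=\theta$ gives (3.2), and (3.1) gives (3.3). ∎

## 4. Bi-convex models

The model just constructed need not be convex or differentiable in $\theta$. To obtain both properties we replace the term $-|\tau-\theta|^s$ by an expression that is affine in $\theta$ and linear in finitely many new variables. This requires a bounded kernel of finite rank that has the sign of $a-b$ but is much larger than $|a-b|$ near the diagonal.

The kernel below is a signed counterpart of Assouad's embedding [2]. Its two correction sums are modelled on the area term of the Heisenberg group; compare the vertical curves of [1].

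**4.1 LEMMA.** *Let $B\ge4$ and $0<\rho\le1/10$. There are bounded maps $u,v:[0,1]\to R^{B+2}$ such that, whenever the expansions of $a$ and $b$ first differ in digit $j$,*

$$
\operatorname{sgn}(a-b)\;u(a)\cdot v(b)\ge\tfrac12(\rho/10)^j,\qquad |u(a)-u(b)|\le C\rho^j .
$$

PROOF. Write $a_i,b_i$, $i\ge1$, for the digits, and put $\omega_{ih}=\rho^i10^{-h}$. Define

$$
\Phi(a)=\sum_{i>h}\omega_{ih}\operatorname{sgn}(a_i-a_h),\qquad
\Psi(b)=\sum_{i<h}\omega_{ih}\operatorname{sgn}(b_i-b_h),
$$

$$
u(a)=\Big(\big(\textstyle\sum_i\rho^i\operatorname{sgn}(a_i-d)\big)_{d=0}^{B-1},\ \Phi(a),\ 1\Big),
$$

$$
v(b)=\Big(\big(\textstyle\sum_{h:\,b_h=d}10^{-h}\big)_{d=0}^{B-1},\ -1,\ -\Psi(b)\Big).
$$

Only terms with $i\ge j$ contribute to $u(a)-u(b)$, which proves the second estimate. Further, $u(a)\cdot v(b)=\sum_{i,h}\omega_{ih}c_{ih}$, where

$$
c_{ih}=\operatorname{sgn}(a_i-b_h)-
\begin{cases}\operatorname{sgn}(a_i-a_h),& i>h,\\ 0,& i=h,\\ \operatorname{sgn}(b_i-b_h),& i<h.\end{cases}
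$$

In each of the three cases, $c_{ih}=0$ when $\min(i,h)<j$. Also $c_{jj}=\operatorname{sgn}(a-b)$, and $|c_{ih}|\le2$. The terms other than $(j,j)$ therefore have total absolute value at most

$$
2\big((10/9)^2-1\big)\omega_{jj}<\tfrac12\omega_{jj}.
$$

This proves the first estimate. ∎

Given such maps $u,v$, introduce a variable $y=(y^1,\dots,y^p)$, with each $y^r$ in the same space as $v$. Put

$$
X(y,\theta)=(y^r,\ \theta_ry^r)_{r=1}^p,\qquad U(\tau)=\big(-\tau_ru(\tau_r),\ u(\tau_r)\big)_{r=1}^p,
$$

$$
y_\theta=(v(\theta_r))_{r=1}^p,\qquad X_\theta=X(y_\theta,\theta).
$$

The map $X$ is linear in $y$ and affine in $\theta$, and

$$
U(\tau)\cdot X(y,\theta)=\sum_{r=1}^p(\theta_r-\tau_r)\,u(\tau_r)\cdot y^r. \tag{4.1}
$$

In particular, this expression vanishes for every $y$ when $\tau=\theta$.

**4.2 THEOREM.** *Let $(P)$ be admissible, of local rank at most $k$. Suppose that $1<s<2$ and $2p>sk$, or that $s=2$ and $p\ge k$. Then $(P)$ has a regular representation by a bi-convex model of smoothness $s$, with $p$ inputs, $m+1$ constraints and uniformly bounded feasible sets. The number of auxiliary variables is at most $p$ times a constant depending only on $s$ and $p/k$.*

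PROOF. The proof has three parts.

First we choose a code, maps $u,v$, and numbers $\varepsilon=\varepsilon(\tau,\theta)\ge0$ such that, for $\tau\in I$ and $\theta\in E$,

$$
\Delta(\tau,\theta)\le C\varepsilon,\qquad U(\tau)\cdot X_\theta\le-c\varepsilon,\qquad |U(\tau)-U(\theta)|\le C\varepsilon^{(s-1)/s}. \tag{4.2}
$$

For $s=2$, use the code of Lemma 3.3(ii), together with $u(a)=(a,-1)$, $v(b)=(1,b)$ and $\varepsilon=|\tau-\theta|^2$.

For $s<2$, put $\rho=(10B)^{1-s}$. Take $B$ so large that Lemma 3.3(i) applies and $1/B\le\rho\le1/10$. Use that code and the maps of Lemma 4.1. Set $\varepsilon=0$ if $\tau=\theta$, and otherwise $\varepsilon=(10B)^{-sj}$ with $j=j(\tau,\theta)$. The first inequality in (4.2) is then Lemma 3.3(i).

With $y=y_\theta$, every term in (4.1) is nonpositive. By (3.4), a coordinate whose digits first differ at $j$ contributes at most

$$
-\tfrac12B^{-j-1}(\rho/10)^j=-\varepsilon/(2B).
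$$

Finally, $|U(\tau)-U(\theta)|\le C(\rho^j+B^{-j})\le C\rho^j=C\varepsilon^{(s-1)/s}$. Thus (4.2) holds.

In the second part we define the model. Since $U(\theta)\cdot X_\theta=0$, (4.2) and Young's inequality give, for every vector $X$,

$$
(U(\tau)-U(\theta))\cdot X\le C\varepsilon^{(s-1)/s}|X-X_\theta|-c\varepsilon\le C|X-X_\theta|^s-\tfrac12c\varepsilon .
$$

Multiply this by a sufficiently large constant $\Lambda$ and add (3.1). The terms in $\varepsilon$ and $\Delta$ can then be dropped, and we obtain

$$
q_\tau(z)+\Lambda U(\tau)\cdot X\le C_1|z-w|^2+\Lambda U(\theta)\cdot X+C_3|X-X_\theta|^s \tag{4.3}
$$

for all $z$, $X$, $\tau\in I$ and $(w,\theta)\in\Gamma$. Let

$$
G^i(z,X)=\varphi^i(z)+\inf_{(w,\theta)\in\Gamma}\big\{C_1|z-w|^2+\Lambda U(\theta)\cdot X+C_3|X-X_\theta|^s\big\},
$$

and let $g^i$ be the greatest convex minorant of $G^i$. By (4.3) and Lemma 2.5,

$$
\varphi^i(z)+q_\tau(z)+\Lambda U(\tau)\cdot X\le g^i(z,X)\le G^i(z,X),\qquad\tau\in I. \tag{4.4}
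$$

In particular $g^i$ is finite. Now set

$$
f^i(z,y,\theta)=g^i(z,X(y,\theta)),\qquad i=0,\dots,m.
$$

These functions are convex in $(z,y)$ and convex in $\theta$. The left inequality of (4.4), with $\tau=\theta$, gives (3.2). The right inequality gives (3.3). So Lemma 3.2 applies. Adding the constraint $|y|^2\le R^2$, with $R>\sup_\theta|y_\theta|$, keeps the representation regular and bounds its feasible sets.

In the third part we verify smoothness, by the argument for convex envelopes used in [3] and [5]. Write $Y=(z,X)$ and $\Omega(t)=C(t^2+t^s)$. Each of the functions whose infimum is $G^i$ satisfies

$$
G(Y+H)+G(Y-H)-2G(Y)\le\Omega(|H|), \tag{4.5}
$$

with the same constant. Hence $G^i$ satisfies (4.5). So does $g^i$: for every convex combination $Y=\sum t_\nu Y_\nu$,

$$
g^i(Y+H)+g^i(Y-H)\le\sum t_\nu\big(G^i(Y_\nu+H)+G^i(Y_\nu-H)\big)\le2\sum t_\nu G^i(Y_\nu)+\Omega(|H|),
$$

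and the infimum of the last sum is $g^i(Y)$.

If $\xi$ is a subgradient of $g^i$ at $Y$, it follows that

$$
0\le g^i(Y+H)-g^i(Y)-\xi\cdot H\le\Omega(|H|).
$$

Thus $g^i$ is differentiable. If $\xi'$ is its gradient at $Y'$ and $|H|=|Y'-Y|=t$, then

$$
(\xi'-\xi)\cdot H\le g^i(Y'+H)-g^i(Y')-\xi\cdot H\le\Omega(2t).
$$

So $|\xi'-\xi|\le C(t+t^{s-1})$. Since $X(y,\theta)$ is a polynomial map, the model has smoothness $s$. ∎

Bi-convex models are treated in [11] as a more restrictive class than convex ones. Lemma 4.1 shows that, under mild smoothness, auxiliary variables remove the restriction without changing the inputs.

**4.3 THEOREM.** *Let $0<\alpha\le1$. Consider a convex model in which each $f^i(x,\cdot)$ is differentiable, with a gradient that is Hölder continuous of exponent $\alpha$ on $I$. There is a bi-convex model, with functions $\hat f^i(x,\xi,y,\theta)$ and finitely many new variables $\xi,y$, such that*

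$$
\hat f^i(x,\xi,y,\theta)\ge f^i(x,\theta),\qquad \theta\in I,\ i\in\{0\}\cup\mathscr P.
$$

*For each $x$ and $\theta\in I$, equality holds for all $i$ at some $(\xi,y)$. In particular, the two models have the same optimal value function on $I$ and satisfy Slater's condition at the same inputs.*

PROOF. Use Lemma 4.1 with $\rho=1/10$ and $B^\alpha\ge100$. If $a,b$ first differ in digit $j$, then $|a-b|\le B^{1-j}$, so $100^{-j}\ge(|a-b|/B)^\alpha$. By (4.1),

$$
U(\tau)\cdot X_\theta\le-c|\tau-\theta|^{1+\alpha},\qquad\tau,\theta\in I.
$$

With one vector $\xi^i\in R^p$ for each $i$, define

$$
\hat f^i(x,\xi,y,\theta)=\sup_{\tau\in I}\big\{f^i(x,\tau)+(\theta-\tau)\cdot\xi^i+U(\tau)\cdot X(y,\theta)\big\}.
$$

This is a finite convex function of $(x,\xi^i,\theta\cdot\xi^i,X(y,\theta))$, so it is continuous and bi-convex. Taking $\tau=\theta$ gives $\hat f^i\ge f^i$.

Now take $\xi^i=\nabla_\theta f^i(x,\theta)$ and $y=\Lambda y_\theta$. The expression in braces is at most $f^i(x,\theta)+(C-c\Lambda)|\tau-\theta|^{1+\alpha}$, where $C$ may depend on $x$. A large $\Lambda$ gives equality for all $i$. ∎

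## 5. Lower bounds under a constraint qualification

We now show that no choice of auxiliary variables and constraints improves the relation between $p$, $k$ and $s$.

**5.1 THEOREM.** *Let $\varphi^0$ have a locally Lipschitz gradient. Suppose that $Z$ contains a closed $k$-dimensional disc $D$ such that, for some $\sigma>0$,*

$$
\varphi^0(z')\le\varphi^0(z)+\nabla\varphi^0(z)\cdot(z'-z)-\sigma|z'-z|^2,\qquad z,z'\in D. \tag{5.1}
$$

*Consider a regular representation of $(P)$ with $p$ inputs.*

(i) *If the model has smoothness $s\in(0,2]$, then $2p\ge sk$.*

(ii) *If its functions are continuously differentiable, then $2p>k$.*

PROOF. For $\mu=(\lambda,a)$, with $a\in R^N$, put

$$
L(x,\mu;\theta)=f^0(x,\theta)+\sum_{i\in\mathscr P}\lambda_if^i(x,\theta)-a\cdot\pi(x,\theta).
$$

Let $z\in D$ be realised by a Slater input $\theta$ and a point $x$, and let $a=\nabla\varphi^0(z)$. For $\bar x\in F(\theta)$, $\bar z=\pi(\bar x,\theta)$ and $0<t<1$, Definition 2.1 and convexity give

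$$
\varphi^0(z+t(\bar z-z))\le\varphi^0(z)+t\big(f^0(\bar x,\theta)-f^0(x,\theta)\big).
$$

Letting $t\to0$, we see that $x$ minimises $f^0(\cdot,\theta)-a\cdot\pi(\cdot,\theta)$ over $F(\theta)$. By Slater's condition and the Kuhn–Tucker theorem, there is $\lambda\ge0$ such that $\lambda_if^i(x,\theta)=0$ for all $i$ and $x$ minimises $L(\cdot,\mu;\theta)$ over $R^n$.

Let $T$ be the set of all $(z,x,\theta,\lambda)$ such that, with $\mu=(\lambda,\nabla\varphi^0(z))$,

$$
z=\pi(x,\theta)\in D,\quad x\in F(\theta),\quad f^0(x,\theta)=\varphi^0(z),\quad\lambda\ge0,\quad\lambda_if^i(x,\theta)=0,
$$

and $x$ minimises $L(\cdot,\mu;\theta)$. This set is closed, and every $z\in D$ occurs in it. Denote by $T_R$ its compact part of norm at most $R$, for $R=1,2,\dots$.

Take two elements of $T$, and distinguish the second by primes. By feasibility of $x'$ and (5.1),

$$
L(x',\mu;\theta')\le\varphi^0(z')-a\cdot z'\le L(x,\mu;\theta)-\sigma|z-z'|^2 .
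$$

Put $\beta=L(x',\mu;\theta)-L(x,\mu;\theta)\ge0$. Then

$$
e:=\beta+\sigma|z-z'|^2\le L(x',\mu;\theta)-L(x',\mu;\theta'). \tag{5.2}
$$

In particular, $\theta$ determines $z$ on $T$. We write $z=\zeta(\theta)$.

*Statement* (i) *for $s\le1$.* On $T_R$, (5.2) gives $|z-z'|^2\le C|\theta-\theta'|^s$. The points $z$ occurring in $T_R$ therefore form a set of Hausdorff dimension at most $2p/s$. Countably many such sets cover $D$, so $k\le2p/s$.

*Statement* (ii). Add (5.2) to the same inequality with the two elements interchanged. With $\theta_t=\theta'+t(\theta-\theta')$, this gives

$$
2\sigma|z-z'|^2\le\int_0^1\big[\nabla_\theta L(x',\mu;\theta_t)-\nabla_\theta L(x,\mu';\theta_t)\big]\cdot(\theta-\theta')\,dt .
$$

Fix $R$ and $\varepsilon>0$. By uniform continuity, $T_R$ is a finite union of compact sets on each of which $|z-z'|^2\le\varepsilon|\theta-\theta'|$.

Project these sets to the input space. Remove from each projection its predecessors, to obtain a Borel partition $\{\Theta_\nu\}$ of the projection $\Theta$ of $T_R$. For the unnormalised Hausdorff measures $\mathscr H^t$ we then have

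$$
\mathscr H^{2p}(\zeta(\Theta))\le\sum_\nu\varepsilon^p\mathscr H^p(\Theta_\nu)=\varepsilon^p\mathscr H^p(\Theta).
$$

Since $\Theta$ is bounded and $\varepsilon$ is arbitrary, the left side is zero. Hence $\mathscr H^{2p}(D)=0$, and $k<2p$.

*Statement* (i) *for $s=1+\alpha$, $0<\alpha\le1$.* Minimality of $x$ is now equivalent to $\nabla_xL(x,\mu;\theta)=0$. By Carathéodory's theorem, we may choose $\lambda$ with support in a set $J$ of active constraints whose gradients $\nabla_xf^i(x,\theta)$ are linearly independent.

Let $T_{R,J}$ consist of those elements of $T_R$ for which $\lambda$ is supported in $J$ and

$$
\Big|\sum_{i\in J}b_i\nabla_xf^i(x,\theta)\Big|\ge|b|/R\qquad\text{for all }b. \tag{5.3}
$$

Every $z\in D$ occurs in one of these countably many sets. Fix one, take two of its elements, and put $d=|\theta-\theta'|$. The constants below may depend on $R$.

We first estimate $\mu-\mu'$. Let $G=\nabla_xL(x',\mu;\theta)$. Let $H$ bound both $|G|$ and the Hölder constant of $\nabla_xL$ on the unit ball about $x'$. A step of length $t=(|G|/2H)^{1/\alpha}\le1$ from $x'$ in the direction $-G$ lowers $L(\cdot,\mu;\theta)$ by at least $t|G|/2$. This decrease cannot exceed $\beta$, so

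$$
|G|\le Ce^{\alpha/(1+\alpha)} .
$$

Since $\nabla_xL(x',\mu';\theta')=0$, we get

$$
|\nabla_xL(x',\mu;\theta')-\nabla_xL(x',\mu';\theta')|\le C\big(e^{\alpha/(1+\alpha)}+d^\alpha\big).
$$

Also $|a-a'|\le C|z-z'|\le Ce^{1/2}\le Ce^{\alpha/(1+\alpha)}$, because $e$ is bounded. Applying (5.3) at $(x',\theta')$, we conclude that

$$
|\mu-\mu'|\le C\big(e^{\alpha/(1+\alpha)}+d^\alpha\big). \tag{5.4}
$$

Now put $\eta=\nabla_\theta L(x,\mu;\theta)$ and $\eta'=\nabla_\theta L(x',\mu';\theta')$. Taylor's formula in (5.2), followed by (5.4) and Young's inequality, gives

$$
e\le\eta'\cdot(\theta-\theta')+C|\mu-\mu'|d+Cd^{1+\alpha}\le\eta'\cdot(\theta-\theta')+\tfrac12e+Cd^{1+\alpha}.
$$

Thus $\frac12\sigma|z-z'|^2\le\eta'\cdot(\theta-\theta')+Cd^{1+\alpha}$. Interchanging the two elements and adding, we obtain

$$
\sigma|z-z'|^2\le-(\eta-\eta')\cdot(\theta-\theta')+C_0d^{1+\alpha}. \tag{5.5}
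$$

The auxiliary variables now enter only through the $p$ components of $\eta$.

Finally we use Minty's change of variables [10], at a scale depending on $\delta\in(0,1]$. Let $\kappa=\delta^{1-\alpha}/(2C_0)$. The points $\theta-\kappa\eta$ lie in a bounded subset of $R^p$ independent of $\delta$. So $T_{R,J}$ can be divided into at most $C\delta^{-p}$ classes, in each of which these points have mutual distance at most $\delta$.

Within a class, $-(\eta-\eta')\cdot(\theta-\theta')\le(\delta d-d^2)/\kappa$. Write $d=\delta t$. Since $t^{1+\alpha}\le t+t^2$, (5.5) yields

$$
\sigma|z-z'|^2\le C_0\delta^{1+\alpha}(2t-2t^2+t^{1+\alpha})\le\tfrac94C_0\delta^{s}.
$$

The points $z$ occurring in $T_{R,J}$ are therefore covered by $C\delta^{-p}$ sets of diameter at most $C\delta^{s/2}$. They form a set of Hausdorff dimension at most $2p/s$. Again $k\le2p/s$. ∎

REMARK. Slater's condition was used only to produce $\lambda$. The theorem remains valid under any constraint qualification that guarantees Kuhn–Tucker multipliers for all convex objectives. In particular it applies to the model of [7], whose constraints include $x=\theta$.

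For programs with convex constraints, the upper and lower bounds meet in the generic case.

**5.2 COROLLARY.** *Let $(P)$ be admissible, with convex constraints and a $C^2$ objective. Suppose that $\nabla^2\varphi^0$ has at most $k$ nonpositive eigenvalues at every feasible point, and has $k\ge1$ negative eigenvalues at some feasible point. Then the least number of inputs in a regular representation is as follows.*

| Data of the model | Least number of inputs |
|---|---|
| continuous | $1$ |
| locally Lipschitz | $\lceil k/2\rceil$ |
| $C^1$, or bi-convex and $C^1$ | $\lfloor k/2\rfloor+1$ |
| $C^{1,1}$, or bi-convex and $C^{1,1}$ | $k$ |

*For $1\le p<k$, the supremum of the smoothness of regular representations with $p$ inputs is $2p/k$.*

PROOF. At a feasible point, let $P$ be a large multiple of the coordinate map along eigenvectors belonging to the $k$ smallest eigenvalues. Then $\varphi^0+|P\cdot|^2$ is convex nearby, so the local rank is at most $k$.

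Interior points are dense in $Z$. Hence there are $k$ negative eigenvalues at some interior point, and a small disc in the span of their eigenvectors satisfies (5.1).

Now apply Theorems 3.4, 4.2 and 5.1. For the first row take $s$ small. For the third, take $s>1$ so close to 1 that $sk<2(\lfloor k/2\rfloor+1)$. ∎

To see that the hypothesis is generic, let $m_j$ be the minimum over $Z$ of the $j$th smallest eigenvalue of $\nabla^2\varphi^0$. Suppose that no $m_j$ is zero. Then either the objective is convex on $Z$, or the corollary applies with $k$ the number of negative $m_j$. This condition is open in the $C^2$ norm, and $\varphi^0+t|z|^2$ satisfies it for all but at most $N$ values of $t$.

For an individual program with nonconvex constraints, the two bounds need not coincide.

## 6. Examples

**6.1 EXAMPLE.** Consider

$$
\operatorname{Min}\ -|z|^2\quad\text{s.t.}\quad 0\le z_i\le1,\ \ i=1,\dots,N .
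$$

Corollary 5.2 applies with $k=N$. Since every admissible program has local rank at most $N$, the table with $k=N$ also gives the exact worst case over all admissible programs in $N$ variables.

For $N=2$, let $\gamma$ be Hilbert's curve, with $|\gamma(\tau)-\gamma(\theta)|^2\le H|\tau-\theta|$. Keep the constraints and take

$$
f^0(z,\theta)=\max_{0\le\tau\le1}\big\{|\gamma(\tau)|^2-2\gamma(\tau)\cdot z-H|\tau-\theta|\big\}.
$$

Then $f^0(z,\theta)\ge-|z|^2$, with equality at $z=\gamma(\theta)$. This is a regular Lipschitz representation with one input. No regular $C^1$ representation with one input exists.

For $N=3$, there are regular bi-convex representations with two inputs of every smoothness below $4/3$. There is no regular representation with two inputs of smoothness above $4/3$.

**6.2 EXAMPLE.** We represent the same program with one input and $C^\infty$ data. Let $\zeta$ be a continuous map of $[0,1]$ onto $\{(z,-|z|^2):z\in[0,1]^N\}$. Choose polynomial maps $\zeta_\nu$ with $|\zeta_\nu-\zeta|\le1/\nu$ on $[0,1]$. Let $\psi$ be a smooth, convex, nondecreasing function that vanishes exactly on $(-\infty,0]$. With $x=(z,t)$, consider

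$$
\operatorname{Min}_{(x)}\ t\quad\text{s.t.}\quad\sum_{\nu\ge1}\varepsilon_\nu\,\psi\big(|x-\zeta_\nu(\theta)|^2-\nu^{-2}\big)\le0 .
$$

The numbers $\varepsilon_\nu>0$ are taken so small that the series and all its derivatives converge locally uniformly.

This is a convex model with $F(\theta)=\{\zeta(\theta)\}$. It represents the program, and all of $I$ is a region of stability. Its single constraint is active throughout $F(\theta)$ for every $\theta$, so the set of such constraints does not depend on the input. That is the modified input constraint qualification MICQ2 of [11].

Thus a smooth model of this program needs only one input under MICQ2, but at least $N$ under Slater's condition.

**6.3 EXAMPLE.** The Mangasarian–Fromovitz condition cannot be omitted from our theorems. The Kuhn–Tucker program discussed in [11] has the feasible set

$$
Z=\{z:\ z_1\ge0,\ 0\le z_2\le(1-z_1)^3\}.
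$$

Suppose that, in a locally Lipschitz representation, the cusp $(1,0)$ is realised at $(x,\theta)$ and there is a Slater point $\hat x$ at $\theta$. For small $t>0$, all constraints at $(x+t(\hat x-x),\theta)$ are at most $-ct$. The feasible pairs in $R^n\times I$ therefore contain a ball of radius proportional to $t$, within distance $O(t)$ of $(x,\theta)$.

The map $\pi$ is onto, because $Z$ has interior points. So $Z$ contains a disc of radius proportional to $t$ within distance $O(t)$ of the cusp. But there its height is $O(t^3)$. Hence this program has no regular locally Lipschitz representation, with any number of inputs.
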